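# Quantum Phase Recognition Remains Classically Hard with Measurements of the Ground State

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wu, Wang and Yuan argued that recognizing quantum phases through a linear order parameter is hard for classical learners with classically generated data. They left open whether it stays hard when the learner also holds measurement data from the ground state it must classify. We show that it does. We construct two-dimensional local Hamiltonians with inverse-polynomial gap and a string order parameter, whose phases a quantum kernel method learns from one classically labelled example. Classical learners with arbitrary training data and single-qubit measurements of the test state do no better than guessing. Against adaptive measurements we assume only $\mathrm{PromiseBQP}\not\subseteq\mathrm{P/poly}$, which is also necessary. This covers degenerate ground spaces with perfect detectors, and unique ground states with any fixed positive rate of detector loss. For unique ground states and perfect detectors, the discrete logarithm assumption gives hardness against all product measurements, including classical shadows.

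## 1 Introduction

Classical machine learning is a strong competitor to quantum computation in many-body physics because it can use experimental data. Randomized single-qubit measurements give a classical shadow of a state [3]. From such shadows, a classical algorithm provably predicts local properties within a gapped phase and classifies many phases of matter [2]. A quantum advantage in phase recognition should therefore be tested against learners that can measure the system.

Wu et al. [1] introduced quantum phase recognition with a linear order parameter observable (LO-QPR) and proposed a quantum kernel method for it. Their Theorem 1 states that a classical learner with classically generated data cannot predict $8/9$ of a test set to inverse-polynomial error. It assumes a conjecture on random circuit sampling and that the polynomial hierarchy does not collapse. Later work [4, 5] allowed training labels from quantum experiments, and Molteni, Gyurik and Dunjko [5] proved hardness assuming only $\mathrm{BQP}\not\subseteq\mathrm{P/poly}$.

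In these results the classical learner never measures the test state. The ground-state observables of [5] are sums of local terms, so that separation disappears once shadows are supplied. Section 6 of [1] raises two questions. Can a classical learner with shadows of the test state solve LO-QPR when the order parameter is non-local? Does the quantum kernel keep its advantage when trained on classical data alone?

We answer both with the same Hamiltonians. Our hardness results strengthen Theorem 1 of [1] in three respects.

- The learner knows the Hamiltonian and the order parameter, holds arbitrary training data, and measures polynomially many copies of the test state, qubit by qubit.
- It cannot predict even a fraction $1/2+1/\mathrm{poly}$ of the test points to constant error.
- The assumption in our first theorem is equivalent to its conclusion.

The main difficulty is that our ground states record every intermediate state of a computation with inverse-polynomial weight. A learner with many copies samples all these states and the interference between them. We arrange the computation so that all of these data can be simulated classically.

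Section 2 defines the task. Section 3 states the hardness results and Section 4 gives the quantum learner. Section 5 compares the learning classes and Section 6 concludes. The appendices contain related work and the hardness proofs.

## 2 Preliminaries

For each large $\ell$, a *family* specifies Hamiltonians
$$H(x)=H_0+\sum_{i=1}^{\ell}x_iH_i,\qquad x\in\{0,1\}^\ell,$$
on $n=\mathrm{poly}(\ell)$ qubits. The qubits lie on a two-dimensional grid with $O(1)$ qubits per site, and the interactions have bounded range and strength. The family also specifies disjoint parameter sets $\mathcal X_0,\mathcal X_1$, the two phases. Put $\mathcal X=\mathcal X_0\cup\mathcal X_1$ and $f(x)=b$ for $x\in\mathcal X_b$.

Let $P(x)$ be the ground-space projector and $\rho(x)=P(x)/\operatorname{Tr}P(x)$ the zero-temperature state. The quantum kernel is
$$Q(x,x')=\operatorname{Tr}[\rho(x)P(x')].$$
For unique ground states this is the fidelity kernel of [1]. Fix a constant $0<\gamma\le1/10$.

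**Definition 1.** A family is *sharp* if the following hold.

1. Every $H(x)$ has gap at least $n^{-2}$ above its ground space.
2. Some tensor product $\mathcal M$ of single-site Hermitian unitaries along one column satisfies $|\operatorname{Tr}[\mathcal M\rho(x)]-(-1)^{f(x)}|\le\gamma$ for all $x\in\mathcal X$.
3. For $x,x'\in\mathcal X$, the kernel $Q(x,x')$ is at least $1-\gamma$ if $f(x)=f(x')$, and at most $\gamma$ otherwise.
4. Given $x$ and a polynomial-size description of the family, a quantum computer can prepare $\rho(x)$ and measure $P(x)$ in polynomial time.

**Task 1 (LO-QPR with measurements).** A classical learner is a randomized polynomial-time algorithm with polynomially many bits of advice depending on $\ell$. Given $x\in\mathcal X$, it must output $f(x)$. It may request copies of $\rho(x')$ for any $x'\in\{0,1\}^\ell$, including $x$, and measure them in one of three ways.

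- An *adaptive* learner makes arbitrary single-qubit measurements in any order, each chosen using all earlier outcomes. Weak and repeated measurements are allowed.
- A *$p$-lossy* learner is adaptive, but each qubit of each copy is independently unavailable with probability $p$. It is told in advance which qubits these are.
- A *product* learner chooses a POVM for every qubit of a copy before measuring that copy. Its choices may depend on earlier copies.

The advice can hold the description of the family and any training set, however it was produced. A $p$-lossy learner can imitate destructive readout with flip probability $p/2$. Shadows from random Pauli measurements, as used in [2], are a special case of product measurements.

**Definition 2.** A family is *hard* for a class of learners if there are distributions $\mathcal D_\ell$ on $\mathcal X$ with the following property. For every learner in the class and every constant $c$, the probability of outputting $f(x)$ for $x\sim\mathcal D_\ell$ is at most $1/2+\ell^{-c}$ for infinitely many $\ell$.

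The same bound then applies to estimating $\operatorname{Tr}[\mathcal M\rho(x)]$ with error below $1-\gamma$, since the sign of such an estimate gives $f(x)$.

Throughout, numbers are kept to polynomially many bits, and we omit exponentially small rounding errors.

## 3 Classical hardness for LO-QPR with measurements

### 3.1 Ground states from quantum circuits

A *line circuit* has $K$ wires, initially $|0\rangle$, and $L$ gates on at most three consecutive wires. Each gate is fixed or equals $X^{x_i}$ for some $i$.

Following [7, 8], lay it out on a grid with $K$ rows and $\lceil400L/\gamma^2\rceil$ columns. Number the $T$ sites along a path that snakes through the columns. Each site carries a data qubit and a clock qubit, which we call *base qubits*.

If site $t$ is in column $c\le L$, the step $U_t$ swaps its data qubit with the one to its right. If it is the first site of column $c$ in a row involved in gate $c$, then $U_t$ applies that gate before the swap. All later steps are the identity. Each step acts on at most four nearby data qubits. Define
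$$|\xi_t\rangle=U_t\cdots U_1|0\cdots0\rangle,\qquad
|\eta_x\rangle=\frac1{\sqrt{T+1}}\sum_{t=0}^T|t\rangle|\xi_t\rangle,\qquad |t\rangle=|1^t0^{T-t}\rangle .$$

We encode each base qubit in a *cell* of $m=O(1)$ physical qubits by
$$\Lambda(\sigma)=W(\sigma\otimes\tau)W^\dagger. \tag{1}$$
Here $W$ is unitary, and $\tau$ is either $|0\rangle\langle0|^{\otimes(m-1)}$ (a *pure cell*) or maximally mixed (a *mixed cell*).

**Lemma 1.** Let $O$ be a Pauli string and $\Phi_0,\Phi_1$ unit vectors with $O\Phi_b=(-1)^b\Phi_b$. Suppose the output of a polynomial-size line circuit is within $\gamma/20$ of $\Phi_{f(x)}$ for every $x\in\mathcal X$. Then for every fixed cell there is a sharp family with $\rho(x)=\Lambda^{\otimes2T}(|\eta_x\rangle\langle\eta_x|)$ for all $x$. For pure cells the ground states are unique.

The proof is in Appendix B.

### 3.2 Hardness results

The first result needs no complexity assumption.

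**Proposition 1.** Fix $p\in(0,1)$ and a problem in PromiseBQP. There are two sharp families whose function $f$ is that problem, the second with unique ground states, such that the following holds. Given the description of the family, a classical polynomial-time algorithm simulates any adaptive learner on the first family, and any $p$-lossy learner on the second, to any inverse-polynomial total variation distance.

The proof uses two encodings. A random cell reduces the learner's access to a sparse random subset of the base qubits. An outer code keeps the state of such a subset classically simulable throughout the computation.

**Theorem 1.** For every fixed $p\in(0,1)$, the following are equivalent.

- (a) $\mathrm{PromiseBQP}\not\subseteq\mathrm{P/poly}$, meaning that some problem in PromiseBQP has no polynomial-size Boolean circuits.
- (b) Some sharp family is hard for adaptive learners.
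- (c) Some sharp family with unique ground states is hard for $p$-lossy learners.
- (d) Some sharp family is hard for learners that make no measurements.

The question in [1] concerns noiseless shadows of a pure state. For that case we use a standard cryptographic assumption.

**Assumption 1 (discrete logarithm).** There are cyclic groups $G_\ell=\langle g\rangle$ of known order $q=2^{\Omega(\ell)}$, with unique $\ell$-bit encodings and polynomial-size multiplication circuits, in which no polynomial-size Boolean circuits compute all discrete logarithms.

**Theorem 2.** Under Assumption 1, some sharp family with unique ground states is hard for product learners. The hard distribution is uniform on $\mathcal X$, and labelled examples from it can be generated classically. If the learner uses only random Pauli measurements, $\mathcal M$ can be taken to be a Pauli string.

Here the answer is stored in a relative phase between distant computational basis strings. Product measurements detect interference only between nearby strings, and we show how to sample that interference. Both theorems are proved in Appendix C.

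## 4 Quantum learning algorithm

The quantum learner is not told the order parameter. It receives one example $(a,y)$ with $a\in\mathcal X$ and $y=(-1)^{f(a)}$. On input $x$, it computes an estimate $\hat Q$ of $Q(x,a)$ and returns
$$h(x)=y\cdot\operatorname{sign}(2\hat Q-1).$$

**Theorem 3.** For every sharp family and every $x\in\mathcal X$, using $\lceil13\ln(1/\delta)\rceil$ shots gives $h(x)=(-1)^{f(x)}$ with probability at least $1-\delta$. The expected squared risk is thus at most $4\delta$ under every distribution on $\mathcal X$.

*Proof.* One shot measures $P(a)$ on $\rho(x)$. For unique ground states it may instead be a SWAP test. Either outcome lies in $[-1,1]$ and has mean $Q(x,a)$. This mean lies on the correct side of $1/2$ by at least $0.4$. By Hoeffding's inequality, $s$ shots give the wrong sign with probability at most $e^{-0.08s}$. ∎

The example can be classical: we arrange that $0^\ell\in\mathcal X_0$ in Theorem 1, and that the group identity lies in $\mathcal X_0$ in Theorem 2. Each shot can be read from one ancilla, so detectors with loss $p$ cost this learner only a factor $1/(1-p)$ in expected shots.

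## 5 The power of learning algorithms

Wu et al. classify learners by whether the algorithm and the data are classical or quantum. Theorems 1–3 give LO-QPR problems that a quantum algorithm with classical data solves and a classical algorithm with quantum data does not.

| Ground state | Detectors | Measurements of the test state | Assumption |
|---|---|---|---|
| Degenerate | Perfect | Adaptive | $\mathrm{PromiseBQP}\not\subseteq\mathrm{P/poly}$ |
| Unique | Any fixed loss $p>0$ | Adaptive | $\mathrm{PromiseBQP}\not\subseteq\mathrm{P/poly}$ |
| Unique | Perfect | Product | Discrete logarithm |

Hardness thus holds with any two of uniqueness, perfect detectors and adaptivity within a copy. Our construction cannot give all three. Two orthogonal pure states of a cell can be distinguished perfectly by adaptive single-qubit measurements [9], which would allow $\mathcal M$ to be measured cell by cell. A non-local order parameter is also unavoidable, because shadows estimate local ones [3].

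## 6 Conclusion

In each of three settings, single-qubit measurements of the test state do not let a classical learner match a quantum kernel method in LO-QPR.

As in [1], a phase here is specified by the value of an order parameter. Our Hamiltonians are engineered and have inverse-polynomial gap, and we make no claim about phases with constant gap. The distribution in Theorem 1 need not be efficiently samplable, although that of Theorem 2 is. Hardness for unique ground states under noiseless adaptive measurements remains open.

## Appendix A: Comparison to related works

**Learning separations.** We do not use the hardness proof of [1], which applies Stockmeyer's counting theorem to a sum with terms of both signs. Nor do we claim that its assumptions imply ours. However, (d)⇒(a) in Theorem 1 shows that our assumption cannot be weakened for sharp families and learners with arbitrary training data.

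The closest later result is Theorem 4 of [5]. Its assumption implies (a), and its classical learner has no access to the test state. Liu, Arunachalam and Temme [6] obtained a quantum kernel advantage from discrete logarithms, also without giving the classical learner measurements of the feature state.

**Limits on measurements.** Ref. [10] separates measure-first from coherent learners for a sampling task on phase states. Ref. [11] proves that recognizing the phase of an unknown state is hard even for quantum algorithms, with parent Hamiltonians of growing locality. Refs. [12, 13] hide information in pure states from measurements with little or no adaptivity within a copy. In our setting the Hamiltonian is known and local, and it determines the state. The obstacle is therefore computational, and the measurement data must be simulated.

**Techniques.** Encoding a history state to make its few-qubit marginals simulable is due to [14, 15]. We extend this to measurements of the whole system. The round-robin CCZ gate is from [16], and data hiding with random unitaries is from [17, 18]. Bounding interference by products of local overlaps appears in [12], and the four-qubit singlet code in [19]. Using an eigenstate of group multiplication follows Kitaev [7] and van Dam [20]. The final reduction is a Fourier version [22] of the Blum–Micali argument [21].

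## Appendix B: Construction of the Hamiltonians

*Proof of Lemma 1.* Count the data qubit at site $t$ as part of the support of $U_t$. For a data qubit $v$, let $t_v$ be the first step whose support contains $v$. Write $\Pi^b_t$ for $|b\rangle\langle b|$ on clock qubit $t$, with $\Pi^1_0=\Pi^0_{T+1}=I$. Set
$$H'(x)=\sum_{t=1}^{T-1}\Pi^0_t\Pi^1_{t+1}
+\sum_{t=1}^T\Pi^1_{t-1}\Big(I-|1\rangle\langle0|_tU_t-|0\rangle\langle1|_tU_t^\dagger\Big)\Pi^0_{t+1}
+\sum_v\Pi^1_{t_v-1}\Pi^0_{t_v}|1\rangle\langle1|_v .$$
All terms are positive semidefinite and geometrically local. They are affine in $x$ because $X^{x_i}=(1-x_i)I+x_iX$.

The span of the legal clock states $|t\rangle$ is invariant, and its complement has energy at least $1$. On this span, change basis by $\sum_t|t\rangle\langle t|\otimes U_t\cdots U_1$. The Hamiltonian splits into one block for each data string.

For the zero string, the block is the path Laplacian, with quadratic form $\sum_t|a_t-a_{t-1}|^2$. Its kernel is the constant vector, and its gap is at least $4/(T+1)^2$. For every other string the form has an additional term $|a_s|^2$ for some $s$. Telescoping from $s$ and applying Cauchy–Schwarz bounds each $|a_t|^2$ by $T+1$ times the form. These blocks therefore have energy at least $(T+1)^{-2}$. So $\eta_x$ is the unique ground state, with gap at least $(T+1)^{-2}$.

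Add $m-1$ ancillas to each base qubit. For pure cells, add the penalty $|1\rangle\langle1|$ on each ancilla. Conjugate each cell by $W$ to obtain $H(x)$. This gives the stated $\rho(x)$, a gap of at least $n^{-2}$, and $Q(x,x')=|\langle\eta_x|\eta_{x'}\rangle|^2$.

For $t\ge KL$, the state $\xi_t$ is the circuit output in column $L+1$, with zeros elsewhere. Hence $\eta_x$ is within $2\sqrt{KL/(T+1)}+\gamma/20\le3\gamma/20$ of the uniform clock state tensored with $\Phi_{f(x)}$. Let $\mathcal M$ be $O$ in that column, conjugated by the cell unitaries. Since $\Phi_0\perp\Phi_1$, conditions 2 and 3 hold with errors at most $6\gamma/20$ and $12\gamma/20$.

Finally, $\eta_x$ is prepared unitarily by creating the uniform clock state and applying each $U_t$ controlled on clock qubit $t$. This circuit and its inverse give condition 4. ∎

## Appendix C: Proof of theorems

### C.1 Proof of Proposition 1

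**The circuit.** Hadamard, $X$ and CCZ gates suffice for quantum computation [23]. Take such a circuit solving the promise problem with error $2^{-\ell}$. Load $x$ using gates $X^{x_i}$, run the circuit, copy its answer, run it backwards, and unload $x$. For $x\in\mathcal X$, the resulting $k$-qubit state is exponentially close to $|f(x)\rangle|0\cdots0\rangle$.

For every large length divisible by $8$, there is a binary self-dual code of relative distance at least $0.105$ [24]. Delete one coordinate to obtain a code $C$ of odd length $N$, with $\ell\le N<\ell+8$ and distance greater than $N/10$. Let $C_b$ be its words of parity $b$. Self-duality gives $C_0=C^\perp$ and $C_1=C_0+(1,\dots,1)$.

Encode each logical qubit in a *block* of $N$ wires by
$$|\bar b\rangle=|C_b|^{-1/2}\sum_{z\in C_b}|z\rangle .$$
The logical Hadamard, $X$ and $Z$ are the same gates applied to every wire of the block. The logical CCZ is the product of the $N^3$ physical CCZ gates with one wire in each of the three blocks, because logical bits are parities.

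To prepare $|\bar0\rangle$, take a generator matrix of $C_0$ in reduced echelon form. For each row in turn, apply a Hadamard to its pivot wire and then CNOTs from the pivot to the row's other nonzero positions. Prepare the blocks one after another, and then apply the logical gates.

Bring the wires of each gate together by swaps and return them afterwards. The result is a line circuit satisfying Lemma 1, with $O=Z^{\otimes N}$ on the answer block.

Call a set of data qubits *light at time $t$* if it holds at most $N/10$ wires of each block at that time.

**Lemma 2.** For every $x\in\{0,1\}^\ell$, the marginal of $\xi_t$ on a light set $A$ is a classically samplable mixture of vectors with at most two nonzero amplitudes.

*Proof.* Data qubits holding no wire are in $|0\rangle$, and the positions of the wires are known. It suffices to consider the wires.

During preparation, the state is the uniform superposition over a known linear space $D$. This space has a subspace of index at most two contained in $C^k$, spanned by the completed rows. No nonzero word of $C^k$ is supported in $A$. Hence at most two words of $D$ share any given values outside $A$. Sample $z\in D$ uniformly and find these words by linear algebra. Their uniform superposition, restricted to $A$, is the required sample.

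After preparation, we claim that the marginal is maximally mixed. Consider any code state, acted on by any diagonal unitary. Distinct words of $C^k$ differ outside $A$, so its marginal is diagonal. Its computational basis distribution is a mixture of uniform distributions on sets $C_{b_1}\times\dots\times C_{b_k}$. Each of these is uniform on $A$, since $C_0^\perp=C$ has distance greater than $N/10$.

This covers every stage of a logical CCZ. The other logical gates consist of single-qubit unitaries, which preserve maximal mixedness of the marginal. A uniformly random basis string is therefore a valid sample. ∎

**Lemma 3.** Let $S$ contain each base qubit independently with probability $\lambda\le1/100$, and let $\zeta$ be inverse polynomial in $\ell$. The marginal of $\eta_x$ on $S$ has a decomposition into pure states that can be sampled in classical polynomial time, except on a failure event of probability at most $\zeta$ over $S$ and the sampling. Each output has polynomially many nonzero amplitudes.

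*Proof.* Partition $\{0,\dots,T\}$ into intervals by joining $t-1$ to $t$ exactly when clock qubit $t$ lies in $S$. Times in different intervals differ on a clock qubit outside $S$, so the partial trace removes their cross terms.

We may therefore choose a uniformly random time, take its interval $[a,a+w]$, and replace $\eta_x$ by $J\xi_a$, where
$$J=(w+1)^{-1/2}\sum_{t=a}^{a+w}|t\rangle\otimes U_t\cdots U_{a+1}.$$
Let $A$ consist of the data qubits in $S$ and the at most $4w$ data qubits on which the isometry $J$ acts. Put $w_0=\lceil\log_2(2/\zeta)\rceil$. Declare failure if $w\ge w_0$ or if $A$ is not light at time $a$.

Otherwise, sample the marginal of $\xi_a$ on $A$ by Lemma 2 and apply $J$. The result has at most $2(w+1)16^w=\mathrm{poly}(\ell)$ nonzero amplitudes. Remove the remaining qubits outside $S$ by simulating a computational basis measurement.

The probability that $w\ge w_0$ is at most $(w_0+1)\lambda^{w_0}\le\zeta/2$. The time $a$ is independent of which data qubits lie in $S$. By Hoeffding's inequality, $S$ holds at most $N/20$ wires of every block at time $a$, except with probability $ke^{-\Omega(N)}\le\zeta/2$. For large $\ell$ we also have $4w_0\le N/20$, so outside these two events $A$ is light. ∎

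**The cell.** For a set $E$ of lost qubits in a cell, put $\Lambda_E=\operatorname{Tr}_E\circ\Lambda$. Let $\beta=1/200$. Call $E$ *good* if
$$\langle\alpha|\Lambda_E(|u\rangle\langle u|)|\alpha\rangle\ge(1-\beta)2^{|E|-m} \tag{2}$$
for every unit vector $u\in\mathbb C^2$ and every product unit vector $\alpha$ on the remaining qubits.

**Lemma 4.** There is a mixed cell for which $E=\emptyset$ is good. For every $p\in(0,1)$, there is a pure cell for which the random set of lost qubits is good with probability at least $1-\beta$.

*Proof.* We use the following bound [17]. There is an absolute constant $c>0$ such that, for a uniformly random unit vector $v\in\mathbb C^d$, a projector $\Pi$ of rank $D$, and $0<\epsilon<1$,
$$\Pr\big[\langle v|\Pi|v\rangle\le(1-\epsilon)D/d\big]\le2e^{-c\epsilon^2D}.$$

Choose $W$ from the Haar measure. For a pure cell, the left side of (2) is $\langle v|\Pi|v\rangle$, where $v=W|u,0\cdots0\rangle$ and $\Pi=|\alpha\rangle\langle\alpha|\otimes I_E$. We consider all $E$ with $|E|\ge pm/2$, so $D\ge2^{pm/2}$. For a mixed cell with $E=\emptyset$, it is $2^{1-m}\langle v|\Pi|v\rangle$, where $v=W^\dagger\alpha$, $\Pi=|u\rangle\langle u|\otimes I$ and $D=2^{m-1}$. In both cases the mean is $2^{|E|-m}$.

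Choose $u$ and each factor of $\alpha$ from a net of mesh $\beta2^{-m}/(8(m+1))$. Moving to the net changes the left side of (2) by at most $\beta2^{-m}/4$. There are $2^{O(m^2)}$ choices of $E$ and net points. Since $D$ is exponential in $m$, a union bound with $\epsilon=\beta/2$ succeeds for a large constant $m$.

This gives (2) with $3\beta/4$ in place of $\beta$. The slack lets us take $W$ with entries in $\mathbb Q(i)$. Finally, $\Pr[|E|<pm/2]\le\beta$ for large $m$. ∎

**The simulator.** Use the mixed cell for the first family and the pure cell for the second. Let $\Delta_E$ discard a base qubit and output the maximally mixed state on the available qubits of its cell.

For each requested copy, sample the lost set $E$ of each cell and assign the cell a map $\Gamma$ as follows.

- If $|E|<pm/2$ in the lossy case, put the cell in $S$ and set $\Gamma=\Lambda_E$.
- Otherwise $E$ is good. With probability $\beta$, put the cell in $S$ and set $\Gamma=(\Lambda_E-(1-\beta)\Delta_E)/\beta$. With the remaining probability, set $\Gamma=\Delta_E$.

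Given $E$, the average of $\Gamma$ is $\Lambda_E$. Cells enter $S$ independently with probability at most $2\beta=1/100$.

The maps $\Gamma$ preserve trace but need not be positive. However, (2) shows that $\Gamma^\dagger(A)\succeq0$ whenever $A$ is a tensor product of positive semidefinite single-qubit operators. Every partial record of an adaptive measurement has an effect $\bigotimes_iA_i$ of this form, with one factor $A_i$ per cell. Thus, for every state $\sigma$ of the base qubits,
$$\operatorname{Tr}\Big[\sigma\bigotimes_i\Gamma_i^\dagger(A_i)\Big] \tag{3}$$
is nonnegative. It equals $1$ for the empty record, and summing it over the next outcome gives its previous value. So (3) defines a valid process of outcomes.

Averaging (3) over the maps, with $\sigma=|\eta_x\rangle\langle\eta_x|$, gives the true probabilities. Outside $S$, the operator $\Gamma_i^\dagger(A_i)$ is a multiple of the identity, so only the marginal on $S$ matters. By linearity we may replace this marginal by a sample from Lemma 3.

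For that sparse vector, (3) is a sum of polynomially many products of matrix entries. The simulator computes it and draws each outcome with its conditional probability. Different copies use independent samples, and their probabilities multiply even when their measurements are interleaved. The total error is at most $\zeta$ times the number of copies. ∎

### C.2 Proof of Theorem 1

Assume (a), and take a problem witnessing it. Prefix every instance by $01$, and add $0^\ell$ to $\mathcal X_0$ and $1^\ell$ to $\mathcal X_1$. Let $s(\ell)$ be the least size of a Boolean circuit agreeing with $f$ on $\mathcal X$. Put $u=\lfloor c_0(s(\ell)/\ell)^{1/3}\rfloor$ for a small constant $c_0$. Then $u$ exceeds every polynomial infinitely often.

Whenever $u\ge2$, there is a distribution $\mathcal D_\ell$ on which every circuit of size at most $u$ has accuracy at most $1/2+1/u$. Otherwise, the minimax theorem gives a random circuit of size at most $u$ that is correct on each $x\in\mathcal X$ with probability at least $1/2+1/u$. By Hoeffding's inequality and a union bound, some majority of $O(\ell u^2)$ such circuits is correct on all of $\mathcal X$. Its size is $O(\ell u^3)<s(\ell)$, a contradiction. At the other lengths choose $\mathcal D_\ell$ arbitrarily.

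Suppose a learner for either family of Proposition 1 has accuracy above $1/2+\ell^{-c}$ for all large $\ell$. Simulate its measurements with error $\ell^{-c}/2$ and fix the best random bits. This gives polynomial-size circuits with accuracy at least $1/2+\ell^{-c}/2$, contradicting the choice of $\mathcal D_\ell$. Hence (b) and (c) hold, and each implies (d).

Conversely, conditions 2 and 4 give bounded-error polynomial-size quantum circuits for $f$ in any sharp family. If (a) fails, the promise problem of deciding whether a given quantum circuit accepts has polynomial-size Boolean circuits. Then so does $f$, and (d) fails. ∎

### C.3 Proof of Theorem 2

We may refine every POVM into rank-one elements $|o\rangle\langle o|$, with $|o\rangle$ unnormalized.

**The cell.** Let $v_0$ be the four-qubit state with singlets on the pairs $12$ and $34$. Let $v_1$ be the orthogonal state of total spin zero. We use the pure cell $|b\rangle\mapsto v_b$.

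**Lemma 5.** Every product of four rank-one single-qubit POVMs satisfies
$$\sum_o|\langle o|v_0\rangle\langle o|v_1\rangle|\le F:=\sqrt{1-27^{-2}}. \tag{4}$$

*Proof.* Both states are rotation invariant, so their two-qubit marginals have the form $(I+t_{ij}\,\vec\sigma_i\cdot\vec\sigma_j)/4$. For the pairs $12$ and $34$, the value of $t_{ij}$ is $-1$ in $v_0$ and $1/3$ in $v_1$. For the other pairs it is $0$ in $v_0$ and $-2/3$ in $v_1$. The two values always differ by at least $2/3$.

Write the POVM elements on qubit $j$ as $w(I+\vec n\cdot\vec\sigma)$, with $|\vec n|=1$ and $\sum w=1$. The real $3\times3$ matrix $\Sigma_j=\sum w\,\vec n\vec n^{\mathsf T}$ is positive semidefinite with trace one. The outcomes satisfy
$$\mathbb E[\vec n_i\cdot\vec n_j]=t_{ij}\operatorname{Tr}(\Sigma_i\Sigma_j).$$
Since $\operatorname{Tr}[(\sum_j\Sigma_j)^2]\ge16/3$ and $\operatorname{Tr}\Sigma_j^2\le1$, some pair $i\ne j$ has $\operatorname{Tr}(\Sigma_i\Sigma_j)\ge1/9$.

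For this pair the two expectations differ by at least $2/27$. The outcome distributions therefore have total variation distance $d\ge1/27$. The sum in (4) is their classical fidelity, which is at most $\sqrt{1-d^2}$. ∎

For random Pauli measurements, (4) already holds for an unencoded qubit, where the sum is $2/3$. In that case we take $m=1$ and $W=I$, so that $\mathcal M$ is a Pauli string. The rest of the proof is the same.

**Sampling the interference.** Let $\eta$ be a unit vector of the base qubits, with computational basis support $\Omega$. Let $d$ denote Hamming distance, and put $\mathcal B(z)=\{z'\in\Omega:d(z,z')\le r\}$.

A *ball sample* consists of a string $z$ drawn with probability $|\eta(z)|^2$, the list $\mathcal B(z)$, and the ratios $\eta(z')/\eta(z)$ for $z'\in\mathcal B(z)$. It does not depend on any measurement.

For a product measurement, define
$$a_z(o)=\eta(z)\prod_i\langle o_i|v_{z_i}\rangle .$$
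The true outcome distribution is $\pi(o)=|\sum_za_z(o)|^2$.

**Lemma 6.** Suppose that for every $z\in\Omega$,
$$|\mathcal B(z)|\le B,\qquad\sum_{z'\in\Omega\setminus\mathcal B(z)}F^{d(z,z')}\le\epsilon. \tag{5}$$
Given $B\ell$ independent ball samples, one can sample $\pi$ to total variation distance $O(B\epsilon)+e^{-\Omega(\ell)}$, in time polynomial in $B$, $\ell$ and the number of qubits.

*Proof.* Take a ball sample $z$. Draw $o$ by simulating the measurement on $\bigotimes_iv_{z_i}$. Accept $o$ with probability $Y_z/B$, where
$$Y_z=\frac{\big|\sum_{z'\in\mathcal B(z)}a_{z'}(o)\big|^2}{\sum_{z'\in\mathcal B(z)}|a_{z'}(o)|^2}\le B.$$
One trial outputs $o$ with probability $\hat\pi(o)/B$, where $\hat\pi(o)=\sum_z|a_z(o)|^2Y_z$.

Fix $o$ for which some $a_z\neq0$, and write
$$s=\sum_za_z,\qquad \nu^2=\sum_z|a_z|^2,\qquad e_z=\sum_{z'\notin\mathcal B(z)}|a_{z'}|,\qquad \mathcal E=\sum_z|a_z|e_z .$$
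Separating near and far pairs gives $|s|^2\le B\nu^2+\mathcal E$. If $\mathcal E>\nu^2$, then both $\pi(o)$ and $\hat\pi(o)$ lie in $[0,2B\mathcal E]$.

Suppose instead that $\mathcal E\le\nu^2$, so that $|s|/\nu\le\sqrt{2B}$. Let $s_z$ and $\nu_z^2$ be the first two sums restricted to $\mathcal B(z)$. Then $|s-s_z|\le e_z$ and $0\le\nu-\nu_z\le e_z$. For $a_z\ne0$ this gives
$$\Big|\sqrt{Y_z}-\frac{|s|}{\nu}\Big|\le\frac{|s_z|}{\nu_z}\cdot\frac{\nu-\nu_z}{\nu}+\frac{e_z}{\nu}\le\frac{2\sqrt B\,e_z}{\nu}.$$
Since $\pi(o)=\sum_z|a_z|^2|s|^2/\nu^2$ and $|a_z|\le\nu$, we obtain
$$|\hat\pi(o)-\pi(o)|\le\sum_z|a_z|^2\,\frac{2\sqrt B\,e_z}{\nu}\big(\sqrt B+\sqrt{2B}\big)\le5B\mathcal E .$$

The bound $5B\mathcal E$ thus holds in both cases. By (4), (5) and $2|\eta(z)\eta(z')|\le|\eta(z)|^2+|\eta(z')|^2$,
$$\sum_o\mathcal E(o)\le\sum_{d(z,z')>r}|\eta(z)\eta(z')|F^{d(z,z')}\le\epsilon .$$
Hence $\|\hat\pi-\pi\|_1\le5B\epsilon$. A trial accepts with probability at least $(1-5B\epsilon)/B$. Output the first accepted outcome among $B\ell$ trials. ∎

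**The circuit.** Put $\omega=e^{2\pi i/q}$, $\theta=\gamma/200$ and $J=\lceil\theta q\rceil$. Define
$$\mathcal X_b=\{g^s:s\in I_b\},\qquad I_b=b\lfloor q/2\rfloor+\{0,\dots,J-1\}.$$
Choosing $b$ and $s$ uniformly generates labelled examples classically.

The logical circuit has $k=\mathrm{poly}(\ell)$ qubits and two parts. The first part is independent of $x$. It prepares, to error $2^{-\ell}$, the state
$$\phi=|+\rangle|\chi\rangle|0\cdots0\rangle,\qquad|\chi\rangle=q^{-1/2}\sum_{u=0}^{q-1}\omega^{-u}|g^u\rangle .$$
It does so by preparing $q^{-1/2}\sum_u\omega^{-u}|u\rangle|g^u\rangle$ and erasing $u$ with an amplified, reversible version of Shor's algorithm [25].

The second part is a classical reversible circuit. It loads $x$, multiplies the group register by $x$ if the first qubit is $1$, and clears its workspace using $x^{-1}$. For $x=g^s$ it sends $\phi$ to
$$2^{-1/2}(|0\rangle+\omega^s|1\rangle)|\chi\rangle|0\cdots0\rangle .$$
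For $x\in\mathcal X_b$, the first qubit is within $\sqrt2\pi(\theta+1/q)\le\gamma/40$ of $2^{-1/2}(|0\rangle+(-1)^b|1\rangle)$.

Set $r=\ell$ and $R=6r$, and encode each logical qubit by $|b\rangle\mapsto|b\rangle^{\otimes R}$. The encoded circuit runs as follows.

- For each gate of the first part, undo the repetition on its at most three qubits by CNOTs, apply the gate, and restore the repetition.
- Then wait for $2r$ identity gates.
- Apply each gate of the second part to each of the $R$ copies in turn, without undoing the repetition.

After routing by swaps, Lemma 1 applies with $O=X^{\otimes R}$ on the first logical qubit.

**The simulator.** Let $T_1$ be the time at which the first part ends. Obtain $\eta$ from $\eta_x$ by replacing the approximate state at time $T_1$ by the exact encoded $\phi$, and evolving it onwards. Then $\|\eta-\eta_x\|\le2^{-\ell}$, so it suffices to simulate $\eta$. The following argument holds for every $x\in\{0,1\}^\ell$.

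We first check (5). At a fixed time, each logical qubit not involved in the current gate occupies $R$ known positions with equal values. All the remaining data qubits together take at most eight values. Two strings in one ball differ in at most $2r<R$ positions. If their clocks agree, they must therefore agree on all the repeated qubits. So we may take $B=8(T+1)$.

For $0\le y\le1$ and $0\le h\le R$, we have $y^h+y^{R-h}\le1+y^R$. Apply this to each repeated qubit with $y=\sqrt F$ to get
$$\sum_{z'\in\Omega\setminus\mathcal B(z)}F^{d(z,z')}\le F^{r/2}\sum_{z'\in\Omega}F^{d(z,z')/2}\le F^{r/2}B(1+F^{R/2})^k=2^{-\Omega(\ell)} .$$

It remains to supply ball samples. The clock value $t$ is uniform, and a ball centred at time $t$ contains only times within $r$ of $t$. We choose between the following two cases with their known probabilities.

*Case $t\le T_1+r$.* The ball involves only times at which the state is independent of $x$. The conditional distribution of the ball sample thus depends on neither $x$ nor the measurement. Give the simulator polynomially many independent samples from this distribution as random advice, and use each once.

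*Case $t>T_1+r$.* The ball involves only times after $T_1$, when every step permutes basis strings. The support consists of $2q$ trajectories, indexed by $\{0,1\}\times G_\ell$. They have equal weights, and the amplitude is constant along each.

At equal times, two different trajectories differ in each of the $R$ copies, because each copy evolves reversibly. At times at most $r$ apart, their distance is therefore at least $R-4r>r$. Hence the ball lies on a single trajectory, and all its amplitude ratios equal $1$. The simulator chooses a uniform element of $\{0,1\}\times G_\ell$ and runs the classical circuit to list the ball.

Lemma 6 now simulates each copy with exponentially small error. Unused ball samples are independent of the learner's history, so the simulation remains valid when measurements are chosen from earlier outcomes.

**The reduction.** Suppose a product learner has inverse-polynomial advantage on the uniform distribution over $\mathcal X$ for all large $\ell$. Simulate it, and fix the best random advice and coins. This gives a polynomial-size circuit $h:G_\ell\to\{\pm1\}$ and an inverse polynomial $\varepsilon$ with
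$$\sum_s\mu(s)h(g^s)\ge2\varepsilon,\qquad\mu=\frac{\mathbf 1_{I_0}-\mathbf 1_{I_1}}{2J}.$$

For $-q/2<j\le q/2$, put $\hat h(j)=\mathbb E_s[h(g^s)\omega^{-js}]$ and $\mu_j=\sum_s\mu(s)\omega^{js}$. The left side equals $\sum_j\hat h(j)\mu_j$. We have $\mu_0=0$ and $|\mu_j|\le1$, and summing the geometric series gives $|\mu_j|\le1/(2\theta|j|)$.

Let $j_0=\lceil(\theta\varepsilon)^{-2}\rceil$. By Cauchy–Schwarz and Parseval, the frequencies $|j|>j_0$ contribute at most $\varepsilon$. So some $j$ with $0<|j|\le j_0$ has $|\hat h(j)|\ge\varepsilon/(2j_0)$. Take $j$ and $\hat h(j)$ as advice.

For every $x=g^s\in G_\ell$,
$$\mathbb E_u\big[h(xg^u)\omega^{-ju}\big]=\hat h(j)\,\omega^{js}.$$
Sampling this average estimates $js/q$ modulo $1$ to within $1/16$, in polynomial time and with exponentially small failure probability. Repeat with $x^{2^i}$ for $i=0,\dots,\ell$. Working downwards from $i=\ell$, each estimate selects one of the two possible halves of the previous value. This determines $js/q$ modulo $1$ to within $2^{-\ell-4}$, and hence $js$ modulo $q$.

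At most $|j|$ values of $s$ remain, and each can be checked by exponentiation. With failure probability below $2^{-\ell}$, one choice of coins works for every $x$. We obtain polynomial-size circuits for the discrete logarithm, contradicting Assumption 1. ∎
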